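# A Short Proof of Structure Identification for Structure-agnostic Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-agnostic causal representation learning (SaCRL) decides among three causal structures by selecting the smallest of three HSIC scores. Its main theorem, due to Behnam and Wang, bounds the error probability by $6\exp(-n\eta^2/(2048\kappa^4))$. That statement is false when read literally, and we give two counterexamples satisfying all of its assumptions. We then give a short, self-contained proof of the corrected theorem by working with the square root of HSIC. For a fixed representation, the setting to which the original argument applies, the proof yields $6\exp(-mn\eta/(648\kappa^4))$ with $m$ environments. For normalized kernels, this improves on the published bound. For a representation trained on the same sample, we prove exponential consistency with model-dependent constants, a dependence that cannot be removed.

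## 1 Introduction

Invariant representation learning seeks features whose relation to the label is stable across environments. Which notion of stability is appropriate depends on the causal graph [16]. **Structure-specific** methods choose one invariance in advance. The **structure-agnostic** method SaCRL [2] scores three invariances with the Hilbert–Schmidt Independence Criterion (HSIC) and reports the index $\hat k_n$ of the smallest score. Its main guarantee, the Structure Identification theorem [2, Theorem D.2], states that

$$\mathbb P(\hat k_n=k^*)\ \ge\ 1-6\exp\Big(-\frac{n\eta^2}{2048\kappa^4}\Big). \tag{1}$$

Here $k^*$ is the true structure, $n$ is the sample size per environment, $\eta$ is the faithfulness gap, and $\kappa^2$ bounds the kernels.

The only proof we know is the original one. It draws on nine d-separation checks, two characterizations of independence by HSIC, a global optimality theorem, and a V-statistic bound built from McDiarmid's inequality and a bias estimate. We ask **how little is needed to identify the structure?**

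Two observations suffice. First, $\sqrt{\mathrm{HSIC}}$ is a Lipschitz function of one average of bounded vectors, so it concentrates without a V-statistic or a bias correction. Second, a minimizer need not be exactly invariant. Its smallest score is small, and by the definition of $\eta$ that score can only belong to the true structure.

We prove: (i) a bound stronger than (1) for normalized kernels and a fixed representation, including any population minimizer; (ii) exponential consistency for the trained representation; and (iii) that (1) fails under its printed assumptions alone. **We therefore prove a corrected theorem, not the literal one.** Each added hypothesis is stated explicitly.

## 2 Background

The learner observes features $X=(X_z,X_z^\perp)$, a label $Y$, and an environment $E$. The variables $U$ and $Z$ are latent.

**Definition 2.1 (Canonical Causal Structures [2, 16]).** All three graphs contain $E\to U$, $Z\to X_z$, and edges from each of $U,Y,X_z^\perp$ to each of $Z,X_z$. Their remaining edges, and the invariance $\mathcal I_k$ each asks of a representation $\phi:\mathcal X\to\mathcal Z$, are as follows.

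| Structure | Remaining edges | Invariance $\mathcal I_k$ |
|---|---|---|
| $\mathcal G_1$ | $U\to Y\to X_z^\perp$ | $\phi(X)\perp\!\!\!\perp E\mid Y$ |
| $\mathcal G_2$ | $U\to X_z^\perp\to Y$ | $Y\perp\!\!\!\perp E\mid\phi(X)$ |
| $\mathcal G_3$ | $U\to Y\leftarrow X_z^\perp$ | $\phi(X)\perp\!\!\!\perp E$ |

Under $\mathcal G_k$, the representation $X_z^\perp$ satisfies $\mathcal I_k$. Indeed, each row then says that a node is independent of the non-descendant $E$ given its parents, which is the local Markov property.

## 3 Problem Formulation

### 3.1 Motivation

The proof of (1) in [2] uses three premises that are absent from its statement.

1. **Achievability.** It takes the minimizer to be predictive with zero population violation. The results cited for this assume realizability and additive noise [2, Theorem D.4 and Lemma 2].
2. **Fixed maps.** It applies a bound for i.i.d. pairs, which treats the representation and the regression functions as independent of the sample. Section 5.3 of [2] also describes the guarantees as concerning a fixed $\phi$.
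3. **Normalization.** The computation in [2, Lemma 4] produces $\kappa^8$, which becomes $\kappa^4$ in the next display. This step requires $\kappa\le1$.

We prove (1) under these premises, and then show what holds for the trained estimator.

### 3.2 Problem Setup

There are $m\ge2$ environments, each contributing $n$ i.i.d. observations, with all $N=mn$ observations independent. Population quantities refer to the pooled law, in which $E$ is uniform. Labels, environment codes and representations are integrable Euclidean vectors. The kernels $k_{\mathcal Y},k_{\mathcal E},k_{\mathcal Z}$ are measurable, are bounded by $\kappa^2$, and have separable reproducing kernel Hilbert spaces (RKHSs).

The representation class is $\Phi$, and the class of predictors $w:\mathcal Z\to\mathcal Y$ is $\mathcal W$. For a loss $\ell$, let $\mathcal R(\phi,w)$ be the largest risk of $w\circ\phi$ over the environments, and let $\hat{\mathcal R}$ be its empirical version. Let $\mathcal R^*$ be the infimum of the worst-case risk over all maps $\mathcal X\to\mathcal Y$. The predictive representations form the set

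$$\Phi_0=\{\phi:\ \inf_{w\in\mathcal W}\mathcal R(\phi,w)\le\mathcal R^*+\epsilon_0\}.$$

In [2], the constant $\epsilon_0>0$ is determined by the data distribution and the kernels. Our results hold for any such value, and whether or not $\Phi_0$ is restricted to $\Phi$.

## 4 Kernel Independence Framework

**Definition 4.1 (HSIC [4]).** Let $Q$ be the law of a pair, and let $a,b$ be the RKHS feature vectors of its two components, so that $\|a\|,\|b\|\le\kappa$. Then

$$\mathcal C(Q)=\mathbb E_Q[a\otimes b]-\mathbb E_Qa\otimes\mathbb E_Qb,\qquad \mathrm{HSIC}(Q)=\|\mathcal C(Q)\|^2 .$$

For an empirical law, this equals $N^{-2}\operatorname{tr}(KHK'H)$, where $K,K'$ are the Gram matrices and $H$ is the centering matrix. Independence gives $\mathcal C(Q)=0$. For any fixed vectors $a_0,b_0$, the Cauchy–Schwarz inequality gives

$$\mathrm{HSIC}(Q)\le\mathbb E_Q\|a-a_0\|^2\;\mathbb E_Q\|b-b_0\|^2. \tag{2}$$

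In particular, $\mathrm{HSIC}\le\kappa^4$.

**Lemma 1 (Root-HSIC Concentration).** *Let $\hat Q$ be the empirical law of $N$ independent pairs whose laws average to $Q$. For every $t>0$,*

$$\mathbb P\Big(\big|\sqrt{\mathrm{HSIC}(\hat Q)}-\sqrt{\mathrm{HSIC}(Q)}\big|\ge t\Big)\le2\exp\Big(-\frac{Nt^2}{72\kappa^4}\Big).$$

The pairs need not be identically distributed, so the lemma covers sampling by environment.

**Definition 4.2 (Violations and Faithfulness Gap).** The population violations are

$$\begin{aligned}
V_1^*(\phi)&=\mathrm{HSIC}\big(\phi(X)-\mathbb E[\phi(X)\mid Y],\ E-\mathbb E[E\mid Y]\big),\\
V_2^*(\phi)&=\mathrm{HSIC}\big(Y-\mathbb E[Y\mid\phi(X)],\ E-\mathbb E[E\mid\phi(X)]\big),\\
V_3^*(\phi)&=\mathrm{HSIC}\big(\phi(X),\ E\big).
\end{aligned}$$

The gap is $\eta=\min_{k\ne k^*}\inf_{\phi\in\Phi_0}V_k^*(\phi)$. We assume $\eta>0$, since (1) is otherwise vacuous. The violations have two empirical versions:

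- The *frozen* violation $V_k^\circ$ is the empirical HSIC of the same pair.
- The *refitted* violation $V_k$ also replaces each conditional mean by kernel ridge regression on the sample. A response vector $\mathbf r$ has fitted values $K(K+\gamma I)^{-1}\mathbf r$.

**Definition 4.3 (SaCRL Objective).** For $\lambda,\beta>0$,

$$\mathcal L(\phi,w)=\hat{\mathcal R}(\phi,w)+\lambda\,\mathrm{SoftMin}_\beta(V(\phi)),\qquad \mathrm{SoftMin}_\beta(v)=-\tfrac1\beta\log\sum_{k=1}^3e^{-\beta v_k}.$$

Let $(\phi_n,w_n)$ minimize $\mathcal L$ over $\Phi\times\mathcal W$, and put $\hat k_n=\arg\min_kV_k(\phi_n)$. The population objective $\mathcal L^*$ uses $\mathcal R$ and $V^*$ instead.

## 5 Theoretical Guarantees

### 5.1 Assumptions

The assumptions of [2], with their original numbers, are:

- **(A1)** Each of $P(X)$, $P(X\mid Y)$ and $P(Y\mid X)$ varies with the environment.
- **(A2)** The kernels and their products are bounded and characteristic.
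- **(A3)** In each regression, the conditional means lie in the RKHS, and the nonzero eigenvalues of the kernel integral operator satisfy $\sum_j\lambda_j^{-1/2}<\infty$.
- **(A4)** The law of $(X,Y,E)$ is faithful to $\mathcal G_{k^*}$.
- **(A5)** The predictors have a common Lipschitz constant.
- **(A6)** $\Phi=\{\phi_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and convex and $\phi_\theta(x)$ is $C^1$ in $\theta$. The functions $\theta\mapsto V_k(\phi_\theta)$ are $L_V$-smooth, for one constant $L_V$.

To derive achievability from the objective, we add the following.

**Assumption 1 (Realizability and Temperature).**

1. Some $(\phi^*,w^*)\in\Phi\times\mathcal W$ has risk $\mathcal R^*$, and $\phi^*$ satisfies $\mathcal I_{k^*}$.
2. If $k^*\in\{1,2\}$, write this invariance as $A\perp\!\!\!\perp E\mid C$. Then $A-\mathbb E[A\mid C]$ is independent of $C$.
3. The margin $g=\min(\epsilon_0,\lambda\eta/9)-\lambda(\log3)/\beta$ is positive.

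Item 1 is the setting of [2, Theorem D.4]. Item 2 weakens the additive-noise hypothesis of [2, Lemma 2], since it imposes no model on $E$. Item 3 is new, and holds for all large $\beta$.

### 5.2 Structure Identification

Call $\phi$ *separating* if $\phi\in\Phi_0$ and $V^*_{k^*}(\phi)\le\eta/9$. This is weaker than the achievability premise of Section 3.1.

**Lemma 2 (Near-Minimizers Separate).** *Under Assumption 1, if $\mathcal L^*(\phi,w)\le\mathcal L^*(\phi^*,w^*)+g$ for some $w\in\mathcal W$, then $\phi$ is separating. In particular, every population minimizer is separating.*

**Theorem 5.1 (Structure Identification).**

1. ***Fixed representation.*** *For every fixed separating $\phi$ and every $n$, the index $k^*$ is the unique minimizer of $V_k^\circ(\phi)$ with probability at least*
$$1-6\exp\Big(-\frac{mn\eta}{648\kappa^4}\Big). \tag{3}$$
*This is at least the right side of (1) whenever $\eta\le3m$, and hence whenever $\kappa^4\le6$.*

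2. ***Trained representation.*** *Suppose that Assumption 1, (A2), (A3), (A5) and (A6) hold. Suppose also that the kernels and $\ell$ are continuous, $\mathcal Y$ is compact, and $\gamma/n\to0$. Then there are $c_1,c_2>0$, independent of $n$, such that*
$$\mathbb P(\hat k_n=k^*)\ge1-c_1e^{-c_2n}\quad\text{for all }n.$$
*Consequently, $\hat k_n\to k^*$ almost surely.*

Part 1 contains (1) under the premises of Section 3.1, and lowers the sufficient sample size from order $\eta^{-2}$ to order $\eta^{-1}$. Since $\eta\le\kappa^4$, it also gives (1) with $\kappa^8$ in place of $\kappa^4$ for every $\kappa$. Its proof is unchanged if $V^*$ and $V^\circ$ are both defined by other fixed regression functions, such as fits on an independent sample.

### 5.3 Failure of the Literal Statement

**Proposition 1 (Counterexamples).** *There are models with $m=2$ and $k^*=3$ that satisfy (A1)–(A6) and items 1–2 of Assumption 1, and that behave as follows for every $\lambda,\beta>0$.*

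1. ***Refitting.*** *Take $\gamma=n^{-1/3}$, the default in [2]. There is an absolute constant $\eta_0>0$ such that, for every large $n$, some model has $\kappa=1$, $\eta\ge\eta_0$ and $\mathbb P(\hat k_n=k^*)\le1/n$.*
2. ***Scaling.*** *For every $n$ and $\gamma$, some model with large $\kappa$ violates (1), with either frozen or refitted violations.*

Thus the constants in Part 2 of the theorem cannot be uniform over models with $\eta\ge\eta_0$ and $\kappa=1$. Likewise, some normalization is necessary to pass from (3) to (1).

## 6 Conclusion

Structure identification for a fixed representation follows from one vector Hoeffding bound and the triangle inequality. A single comparison of objective values connects this to minimization. Training and refitting on the same sample preserve exponential consistency, but not the model-free constants of (1).

# Appendix

## A Related Work

**Invariance-based Structure Selection.** The three graphs and their invariances are due to Wang and Veitch [16]. The estimator, the gap, and the union bound over three scores are due to Behnam and Wang [2]. Mooij et al. [10] prove consistency of choosing a causal direction by the smaller residual HSIC. Patel [12] recovers invariant covariate sets under a related operator margin.

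**Concentration of Kernel Statistics.** Gretton et al. [4] bound the deviation of HSIC through U-statistics. Concentrating a covariance operator in Hilbert–Schmidt norm is a known alternative [1, Proposition 13], as is passing to $\sqrt{\mathrm{HSIC}}$ by the reverse triangle inequality [7]. Bounds uniform over function classes appear in [3, 11]. We use a classical compactness argument in the manner of Wald [15] instead.

**Vector Hoeffding Inequalities.** Lemma 3 below and the use of $\cosh$ are due to Pinelis [13]; see also [6, 8]. The chord bound in its proof is Hoeffding's device [5]. We include the proof for completeness and claim no novelty for it.

**Research Gap.** To our knowledge, these tools have not been applied to the SaCRL theorem. Our contribution is the shorter argument, the improved exponent, and the correction of the statement.

## B Proofs

We begin with the only tail inequality used.

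**Lemma 3 (Vector Hoeffding Inequality).** *Let $\zeta_1,\dots,\zeta_N$ be independent mean-zero vectors in a separable Hilbert space, with $\|\zeta_i\|\le c$. Then $\mathbb P(\|\frac1N\sum_i\zeta_i\|\ge t)\le2e^{-Nt^2/(2c^2)}$.*

*Proof.* Fix $s>0$ and a vector $x$. We have

$$\|x+\zeta_i\|^2\le\|x\|^2+c^2+2\langle x,\zeta_i\rangle.$$

The right side lies in $[(\|x\|-c)^2,(\|x\|+c)^2]$, and its mean is the midpoint of this interval. The function $u\mapsto\cosh(s\sqrt u)$ is increasing and convex, since its power series has nonnegative coefficients. Bounding it by its chord gives

$$\mathbb E\cosh(s\|x+\zeta_i\|)\le\tfrac12\big[\cosh(s\|x\|-sc)+\cosh(s\|x\|+sc)\big]=\cosh(s\|x\|)\cosh(sc).$$

By induction, $\mathbb E\cosh(s\|\sum_i\zeta_i\|)\le\cosh(sc)^N\le e^{Ns^2c^2/2}$. Apply Markov's inequality with $\cosh u\ge e^u/2$ and $s=t/c^2$. ∎

### B.1 Proof of Lemma 1 (Root-HSIC Concentration)

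Let $a_i,b_i$ be the features of the $i$-th pair. Write $\bar a,\bar b$ for their sample means and $\mu_a,\mu_b$ for their means under $Q$. The vector $\xi_i=(a_i\otimes b_i,\kappa a_i,\kappa b_i)$ has norm at most $\sqrt3\kappa^2$. Put

$$\Delta=(\Delta_0,\Delta_1,\Delta_2)=\frac1N\sum_i(\xi_i-\mathbb E\xi_i).$$

Then

$$\mathcal C(\hat Q)-\mathcal C(Q)=\Delta_0-(\bar a-\mu_a)\otimes\bar b-\mu_a\otimes(\bar b-\mu_b).$$

Since $\|\bar b\|,\|\mu_a\|\le\kappa$, the triangle inequality gives

$$\big|\|\mathcal C(\hat Q)\|-\|\mathcal C(Q)\|\big|\le\|\Delta_0\|+\|\Delta_1\|+\|\Delta_2\|\le\sqrt3\,\|\Delta\|.$$

Apply Lemma 3 with $c=2\sqrt3\kappa^2$ at level $t/\sqrt3$. ∎

### B.2 Proof of Lemma 2 (Near-Minimizers Separate)

We first check that $V^*_{k^*}(\phi^*)=0$. For $k^*=3$, this follows directly from $\mathcal I_3$. Otherwise, the residual $A-\mathbb E[A\mid C]$ is independent of $C$, and independent of $E$ given $C$. It is therefore independent of $(C,E)$, and so of $E-\mathbb E[E\mid C]$.

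A sum of three positive terms lies between its largest term and three times that term. Hence

$$\min_kv_k-(\log3)/\beta\le\mathrm{SoftMin}_\beta(v)\le\min_kv_k.$$

It follows that $\mathcal L^*(\phi^*,w^*)\le\mathcal R^*$, and the hypothesis gives

$$\big[\mathcal R(\phi,w)-\mathcal R^*\big]+\lambda\min_kV_k^*(\phi)\le g+\lambda(\log3)/\beta=\min(\epsilon_0,\lambda\eta/9).$$

Both terms on the left are nonnegative, so $\phi\in\Phi_0$ and $\min_kV_k^*(\phi)\le\eta/9$. The wrong violations are at least $\eta$ on $\Phi_0$, so this minimum occurs at $k^*$. ∎

### B.3 Proof of Theorem 5.1, Part 1 (Fixed Representation)

Apply Lemma 1 to each of the three pairs with $t=\sqrt\eta/3$. Outside an event of probability $6\exp(-N\eta/(648\kappa^4))$, every $k\ne k^*$ satisfies

$$\sqrt{V^\circ_{k^*}(\phi)}<\tfrac13\sqrt\eta+t=\sqrt\eta-t<\sqrt{V_k^\circ(\phi)}.$$

This proves (3). If $\eta\le3m$, then $m\eta/648\ge\eta^2/2048$. Finally, $\kappa^4\le6$ implies $\eta\le6\le3m$ by (2). ∎

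### B.4 Proof of Theorem 5.1, Part 2 (Trained Representation)

Call a sequence of events *likely* if its failure probabilities are at most $c_1e^{-c_2n}$ for some $c_1,c_2>0$. Finite intersections of likely events are likely. Fix $t>0$.

**Step 1: For fixed $\phi\in\Phi$, the event $|V_k(\phi)-V_k^*(\phi)|\le t$ is likely.** Let $C$ be $Y$ or $\phi(X)$, let $\psi(C)$ be its feature vector, and put $\Sigma=\mathbb E[\psi(C)\otimes\psi(C)]$. The nonzero eigenvalues of $\Sigma$ are those in (A3). They are at most $\kappa^2$, so (A3) forces finite rank. Moreover, $\psi(C)\in\operatorname{ran}\Sigma$ almost surely.

Features of distinct points are affinely independent, because an affine relation would give two distinct probability measures with the same embedding. Thus $C$ has finite support, and so does $(\phi(X),Y,E)$. Let $\pi$ and $\hat\pi$ be the population and empirical frequency vectors of this triple.

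The ridge fit of a response coordinate $R$ is

$$\Big(\hat\Sigma+\frac\gamma NI\Big)^{-1}\frac1N\sum_iR_i\psi(C_i),$$

where $\hat\Sigma$ is the empirical version of $\Sigma$. This is computed in $\operatorname{ran}\Sigma$, where $\Sigma$ is invertible. It is therefore a function of $(\hat\pi,\gamma/N)$ that is continuous at $(\pi,0)$.

If $f$ is the conditional mean, then $\mathbb E[R\psi(C)]=\Sigma f$. So the fit at $(\pi,0)$ is the projection of $f$ onto $\operatorname{ran}\Sigma$, which agrees with $f$ on the support. Since the kernels are continuous, $V_k(\phi)\to V_k^*(\phi)$ as $(\hat\pi,\gamma/N)\to(\pi,0)$. Lemma 3, applied to indicator vectors, now proves the claim.

**Step 2: The event $\sup_{\phi\in\Phi,k}|V_k(\phi)-V_k^*(\phi)|\le t$ is likely.** Within its affine hull, $\Theta$ contains a ball of some radius $\rho>0$. The function $V_k(\phi_\theta)$ takes values in $[0,\kappa^4]$, so Taylor's formula bounds its gradient at the center by $\kappa^4/\rho+L_V\rho/2$. By smoothness, it has a Lipschitz constant on $\Theta$ that does not depend on the sample. Its limit in probability, $V_k^*(\phi_\theta)$, has the same constant. Apply Step 1 on a sufficiently fine finite net.

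**Step 3: The event $\sup_{\Phi\times\mathcal W}|\hat{\mathcal R}-\mathcal R|\le t$ is likely.** By (A5) and the Arzelà–Ascoli theorem, the closure $\overline{\mathcal W}$ under pointwise convergence is compact and metrizable. The loss $\ell(w(\phi_\theta(x)),y)$ is bounded, and it is continuous in $(\theta,w)$ for each $(x,y)$.

By dominated convergence, each $(\theta,w)$ has a neighborhood over which the supremum and infimum of the loss differ in expectation by at most $t/2$ in every environment. Finitely many such neighborhoods cover $\Theta\times\overline{\mathcal W}$. Apply Lemma 3 at level $t/2$ to these suprema and infima in each environment.

**Step 4: Identification.** Choose $t<4\eta/9$ with $2(1+\lambda)t\le g$, and work on the events of Steps 2 and 3. SoftMin is 1-Lipschitz in the maximum norm, so $|\mathcal L-\mathcal L^*|\le g/2$ on $\Phi\times\mathcal W$. Hence $\mathcal L^*(\phi_n,w_n)\le\mathcal L^*(\phi^*,w^*)+g$, and $\phi_n$ is separating by Lemma 2. For $k\ne k^*$,

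$$V_{k^*}(\phi_n)\le\eta/9+t<\eta-t\le V_k(\phi_n).$$

Thus $\hat k_n=k^*$ is likely. Almost sure convergence follows from the Borel–Cantelli lemma. ∎

### B.5 Proof of Proposition 1 (Counterexamples)

**Step 1: A faithful law.** Consider the laws of $(E,S,Y,X_z)\in\{0,1\}^4$ under which $E$ and $S$ are independent fair bits. Each is generated by $\mathcal G_3$ with $X_z^\perp=S$, $U=E$ and $Z=X_z$.

Let $P_0$ be the law with $Y=\max(S,EB)$, where $B\sim\mathrm{Bernoulli}(1/3)$, $X_z$ is a fair bit, and $E,S,B,X_z$ are independent. Direct calculation gives

$$P_0(Y=S\mid E,S,X_z)\ge\tfrac23,\qquad \mathbb E\operatorname{Cov}(S,E\mid Y)=-\tfrac1{28},\qquad \mathbb E\operatorname{Cov}(Y,E\mid S)=\tfrac1{24}. \tag{4}$$

We perturb $P_0$ by the genericity argument of Meek [9]. A conditional independence between two of the variables is a polynomial condition on the table $P(Y,X_z\mid E,S)$. Apart from $S\perp\!\!\!\perp E$, each such condition fails for some table:

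- If the pair includes $Y$ or $X_z$, let that variable copy the other member.
- If the pair is $(S,E)$, let one conditioning variable be $S\oplus E$.

In both cases, take the remaining variables to be independent fair bits. Each unwanted independence therefore holds only on a null set of tables. So there are faithful laws $P$ of full support arbitrarily close to $P_0$. We fix one, close enough for Step 3.

**Step 2: The model.** Let $T$ be uniform on $\{3,6,\dots,3q\}$ and independent of everything else. Redefine $X_z^\perp=(S,T)$, which changes no conditional independence among the nodes. Take

$$\mathcal Y=\{0,1\},\quad\mathcal Z=\{0,1\}\times\mathbb R,\quad\Phi=\{\phi^*\},\quad\phi^*(X)=(S,T),\quad\mathcal W=\{(s,t)\mapsto s\}.$$

Then $\phi_n=\phi^*$ for all $\lambda$ and $\beta$. Use the Gaussian kernel $G(u,u')=e^{-\|u-u'\|^2/2}$ for inputs, labels and environments, and put

$$k_{\mathcal Z}\big((s,t),(s',t')\big)=\tfrac12G(s,s')+\tfrac12G(s,s')G(t,t').$$

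The second summand is a Gaussian kernel on $\mathbb R^2$, so (A2) holds with $\kappa=1$. Faithfulness gives (A4) and (A1). Finite support and strict positive definiteness give (A3). Conditions (A5) and (A6) are immediate.

**Step 3: A gap independent of $q$.** For $P$ near $P_0$, (4) shows that $S$ is the unique Bayes classifier in each environment. Take $\ell(\hat y,y)=M|\hat y-y|$. Items 1–2 of Assumption 1 then hold. There are finitely many classifiers on the support, so for large $M$ every $\phi\in\Phi_0$ has first coordinate $S$.

For such a $\phi$, the law of $(Y,E)$ given $\phi(X)$ is a mixture of its laws given $(S,X_z)$ with the same value of $S$. These are all close to $P_0(\cdot\mid S)$. Hence, for $P$ close enough to $P_0$, uniformly in $q$ and $\phi\in\Phi_0$,

$$|\mathbb E\operatorname{Cov}(S,E\mid Y)|\ge\tfrac1{48},\qquad\mathbb E\operatorname{Cov}(Y,E\mid\phi(X))\ge\tfrac1{48}.$$

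These expectations are the covariances of the corresponding residuals.

The laws on $[-1,1]^2$ with absolute covariance at least $1/48$ form a weakly compact set. HSIC with Gaussian kernels is weakly continuous, and it vanishes only under independence [4, 14]. It therefore has a minimum $v>0$ on this set, which gives $V_2^*\ge v$ on $\Phi_0$. HSIC is nonnegative and additive in each kernel, so the first summand of $k_{\mathcal Z}$ gives $V_1^*\ge v/2$. Thus $\eta\ge\eta_0:=v/2$.

**Step 4: Refitting.** Take $q=nN^2$. With probability at least $1-1/n$, the $T_i$ are distinct. On this event, diagonal dominance of the second summand shows that the Gram matrix of $k_{\mathcal Z}$ satisfies

$$K\succeq\tfrac12\Big(1-2\sum_{j\ge1}e^{-9j^2/2}\Big)I\succeq\tfrac13I.$$

For a binary response $\mathbf r$, the residual vector $\gamma(K+\gamma I)^{-1}\mathbf r$ thus has mean square at most $9\gamma^2$. Also, $\|G(\cdot,u)-G(\cdot,0)\|^2=2-2e^{-u^2/2}\le u^2$. Inequality (2) gives

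$$V_2(\phi^*)\le81\gamma^4=81n^{-4/3}.$$

On the other hand, each environment contributes $n$ points. Writing $K_E$ for the environment Gram matrix,

$$V_3(\phi^*)=\frac{\operatorname{tr}(KHK_EH)}{N^2}\ge\frac{\operatorname{tr}(HK_EH)}{3N^2}=\frac{1-e^{-1/2}}{12n}.$$

For large $n$, we get $V_2<V_3$, so $\hat k_n\ne3$. Hence $\mathbb P(\hat k_n=k^*)\le1/n$, while the right side of (1) tends to $1$.

**Step 5: Scaling.** Take $q=2$ and multiply every kernel by $\tau>0$, choosing $M$ afterwards. Then $\kappa^4=\tau^2$ and $\eta\ge\tau^2\eta_0$. For fixed $n$, the right side of (1) therefore tends to $1$ as $\tau\to\infty$.

Consider the event that $S_i=Y_i=0$ and $T_i=3+3E_i$ for all $i$. Its probability is positive and independent of $\tau$. On it, the label residuals are constant, so $V_2=V_2^\circ=0$. The empirical cross-covariance of $\phi^*(X)$ and $E$ is one quarter of the tensor product of two nonzero feature differences, so $V_3=V_3^\circ>0$. The selected structure is wrong on this event, which contradicts (1) for large $\tau$. ∎

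## C Limitation

The explicit bound (3) concerns fixed representations and regression functions. For the trained estimator, we do not compute $c_1$ and $c_2$. That result uses (A3) as printed in [2], which forces finite support. The assumption enters only in Step 1 of Appendix B.4, and any other hypothesis giving the conclusion of that step could replace it. Part 1 of the theorem has no support restriction.

Some condition on $\lambda$ and $\beta$ is needed in Lemma 2. Suppose that $k^*=2$ and $\Phi$ contains a constant map of finite risk. That map has SoftMin at most $-(\log2)/\beta$, whereas every predictive representation has SoftMin at least $-\log(1+2e^{-\beta\eta})/\beta$. If $\beta\eta>\log2$ and $\lambda$ is large, no population minimizer is predictive.
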